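# Persistence and breakdown of the van der Waerden bound for almost doubly stochastic matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least permanent of a nonnegative $n\times n$ matrix whose row and column sums are at most $1$ and whose entries add up to at least $n-\delta$, where $0\le\delta<1$. For $\delta\le 5/9$ it is $e^{-n}$ up to a factor $O(\sqrt n)$, as for doubly stochastic matrices. For $\delta\ge 2/3$ it is exactly $(1-\delta)^n$, and for $n\ge2$ the constant $2/3$ cannot be lowered. In between we obtain only bounds. They show that the rate $e^{-n}$ is lost somewhere between $\delta=5/9$ and $\delta=0.624$. The lower bounds extend to real stable polynomials of degree at most $n$ with nonnegative coefficients.

## 1 Introduction

### 1.1 The permanent

**Background:** By the theorem of Egorychev [2] and Falikman [3], conjectured by van der Waerden, a doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n\approx e^{-n}$. Linial, Samorodnitsky and Wigderson [9] turned this into an approximation algorithm by means of matrix scaling. Scaling ends with unit row sums, but with column sums $c_j$ that are only close to $1$, so they needed a robust form of the theorem. They showed that $\sum_j(c_j-1)^2<1/n$ forces a positive permanent, and that a smaller error gives $e^{-n-o(n)}$.

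The best general estimate in terms of $\delta=\frac12\sum_j|c_j-1|$ is that of Gurvits and Leake [6]. The permanent may vanish once $\delta\ge1$, and for $\delta<1$

$$per(A)\ \ge\ \frac{n!}{n^n}\,(1-\delta)^n. \tag{1}$$

Gurvits, Klein and Leake [5] refined the second factor. They also proved that the rank-one matrix minimizes the permanent when $\delta$ is below a threshold depending on $n$ (see also [7]), and that sparse matrices do better for some column sums with $\delta<1$.

The first factor in (1) is the cost of the worst doubly stochastic matrix. The second is the cost of scaling to one. Neither base can be improved on its own. We ask whether one matrix can incur both costs: *for fixed $\delta$, at what exponential rate can the permanent decay?* We know of no earlier determination of this rate for any $0<\delta<1$.

**Our results:** Outside an interval of length $1/9$, only the larger of the two costs is incurred. Let $\mu_n(\delta)$ be the least permanent of a nonnegative $n\times n$ matrix with all row and column sums at most $1$ and total sum at least $n-\delta$.

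**Theorem 1.1:**

1. *If $0\le\delta\le5/9$, then $(1-\delta)e^{1-n}\le\mu_n(\delta)\le n!/n^n$.*
2. *If $2/3\le\delta<1$, then $\mu_n(\delta)=(1-\delta)^n$. For $n\ge2$ this fails for every $\delta<2/3$.*
3. *If $5/9<\delta<2/3$, then $(1-\delta)3^{1-n}\le\mu_n(\delta)\le\min(n!/n^n,\,2\lambda^n)$, where $\lambda=\frac14\big(1+\sqrt{1-2\delta^2}\big)$.*

Note that $\lambda<1/e$ when $\delta>2\sqrt{e-2}/e=0.6235\ldots$. So the rate $e^{-n}$ is lost before the formula of part 2 takes over. We do not locate this point exactly.

Deleting the row and column of an entry $a$ of a doubly stochastic matrix leaves a matrix as above, with $\delta=1-a$. Thus, in order $n+1$, the permanental minor of an entry $a\le1/3$ is at least $a^n$, and this is sharp.

In the setting of [9] and [6] we obtain:

**Corollary 1.2:** *Let $A$ be a nonnegative $n\times n$ matrix with unit row sums and column sums $c_j$, and let $\delta=\frac12\sum_j|c_j-1|$. If $\delta\le5/9$, then $per(A)>e^{-n}$. In particular this holds when $\sum_j(c_j-1)^2\le1/n$. If $2/3\le\delta<1$, then $per(A)\ge(1-\delta)^n$.*

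### 1.2 Stable polynomials

**Background:** A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. Write $[p]$ for the coefficient of $z_1\cdots z_n$ in $p$. Permanents and mixed discriminants are such coefficients of stable polynomials. Gurvits [4] proved the van der Waerden bound in this generality, and (1) is proved in [6] for homogeneous stable polynomials. Both results go through the *capacity* $\inf_{z>0}p(z)/\prod_j z_j$. This is the step that multiplies the two costs.

**Our results:** We avoid capacity altogether.

**Theorem 1.3:** *Let $p(z_1,\dots,z_n)$ be stable, of degree at most $n$, with nonnegative coefficients and $p(\bar1)=1$. Put $c_j=\partial_jp(\bar1)$, and suppose that $\sum_j\max(1-c_j,0)\le\delta<1$.*

1. *If $\delta\le5/9$, then $[p]\ge e^{1-n}\prod_jc_j$.*
2. *If $\delta\le2/3$, then $[p]\ge3^{1-n}\prod_jc_j$.*
3. *If $\delta\ge2/3$, then $[p]\ge(1-\delta)^n$.*

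For every fixed $0<\delta<1$ this improves (1) by an exponential factor.

The idea is to make use of the error. The Alexandrov–Fenchel inequality lets us push the missing mass into one column. If that column then has sum at most $1/2$, expanding along it increases no other column sum, and the total missing mass does not grow. So we can repeat.

Several ingredients are borrowed. The two-column use of Alexandrov–Fenchel comes from [2, 3], and the expansion step from [4]. Carrying a deficient line through an induction is Voorhoeve's idea [10], used for cubic bipartite graphs. Lemma 2.5 is a first-order relative of the productization of [6].

Section 3 proves part 1 of Theorem 1.3, and Section 4 proves parts 2 and 3. Section 5 returns to matrices.

## 2 Preliminaries

We use the following standard facts. Item 2 is from [1, Theorem 4.5]. For the others see [11].

**Proposition 2.1:** *Let $p$ be stable, of degree at most $n$, with nonnegative coefficients.*

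1. *Differentiating $p$, setting a variable to a real number, or replacing variables by affine forms with nonnegative coefficients yields a stable polynomial or zero.*
2. *The homogenization $H=z_0^np(z_1/z_0,\dots,z_n/z_0)$ is stable.*
3. *$\mathrm{Im}(\partial_jH/H)\le0$ when all variables have positive imaginary part. In particular $\partial_i\partial_j\log H\le0$ at positive points.*

**Definition 2.2:** The numbers $c_j=\partial_jp(\bar1)$ are the *marginals* of $p$, and $1-c_j$ is the *deficiency* of $z_j$. For $\delta<1$, let $\mathcal P_n(\delta)$ consist of the polynomials as in Theorem 1.3 whose marginals are all at most $1$. We put

$$R(p)=[p]\Big/\prod_jc_j.$$

*Thinning* $z_j$ means replacing it by $sz_j+1-s$, with $0<s\le1$. This multiplies $c_j$ by $s$. Since $\deg p\le n$, it also multiplies $[p]$ by $s$, and so preserves $R$. It therefore suffices to prove Theorem 1.3 for $p\in\mathcal P_n(\delta)$.

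A *transfer from $z_j$ to $z_l$* replaces $z_j$ by $(1-s)z_j+sz_l$, with $0\le s<1$. It moves an amount $sc_j$ from the $j$-th marginal to the $l$-th.

**Lemma 2.3:** *For any two variables, there is a direction in which no transfer increases $R$.*

**Proof:** Differentiate $H$ once in each of the other $n-2$ variables of $p$, and set these and $z_0$ to zero. The result $\alpha z_j^2+[p]z_jz_l+\gamma z_l^2$ is stable or zero, so $[p]^2\ge4\alpha\gamma$.

A transfer from $z_j$ to $z_l$ turns $[p]$ into $(1-s)([p]+2s\alpha)$, and $c_jc_l$ into $(1-s)c_j(c_l+sc_j)$. It does not increase $R$ if $2\alpha c_l\le[p]c_j$. The condition for the other direction is $2\gamma c_j\le[p]c_l$. They cannot both fail. ∎

**Lemma 2.4:** *(Concentration) Let $n\ge2$ and $0\le\eta\le\delta/2$. Let $p\in\mathcal P_n(\delta)$ have all marginals at least $1-\delta+\eta$. Then there is $\tilde p\in\mathcal P_n(\delta)$ with marginals $(1-\delta+\eta,\,1-\eta,\,1,\dots,1)$ and $R(\tilde p)\le R(p)$.*

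**Proof:** While two variables are deficient and no deficiency equals $\delta-\eta$, transfer between them in the good direction. Stop when one deficiency reaches $0$ or the other reaches $\delta-\eta$. If we are left with at most one deficient variable, thin it (or any variable, if there is none) to deficiency $\delta-\eta$.

Now some variable has deficiency $\delta-\eta$, and the others have total deficiency at most $\eta$. Merge the latter in the same way, thin to deficiency $\eta$, and rename the variables. ∎

We turn to the expansion step. Let $p\in\mathcal P_n(\delta)$ with $n\ge2$ and $c:=c_1\le1/2$. By Proposition 2.1,

$$g(z):=p(z,1,\dots,1)=\prod_{i=1}^n(1-a_i+a_iz),\qquad a_1\ge\dots\ge a_n\ge0,\quad\sum_ia_i=c.$$

The following notation is used throughout:

$$o_i=\frac{a_i}{1-a_i},\quad S=\sum_io_i,\quad Z=S-c=\sum_ia_io_i,\quad\theta=\frac ZS,\quad\epsilon_i=\frac{o_i(1-S+o_i)}S,$$

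$$P=g'(0)=S\prod_i(1-a_i),\qquad x=a_1,\qquad y=a_2 .$$

Since $S\le c/(1-x)\le1$, we have $\epsilon_1\ge\dots\ge\epsilon_n\ge0$. Also $1-\epsilon_i=(1-o_i/S)/(1-a_i)$, and hence

$$\sum_i(1-a_i)\epsilon_i=1-c. \tag{2}$$

For independent events with probabilities $a_i$, the number $P$ is the probability that exactly one occurs. The number $P(1-\epsilon_i)$ is the same probability with the $i$-th event omitted.

**Lemma 2.5:** *(Expansion) Let $q=P^{-1}\partial_1p|_{z_1=0}$. Then $q\in\mathcal P_{n-1}(\delta)$ and $[p]=P[q]$. The marginals of $q$ are*

$$c_j'=\sum_iw_{ij}(1-\epsilon_i)\qquad(j\ge2),$$

*where $w_{ij}\ge0$, $\ \sum_iw_{ij}=c_j$, and $\sum_{j\ge2}w_{ij}\le1-a_i$.*

**Proof:** For $j\in\{0,2,\dots,n\}$ let $g_j(z)$ be $\partial_jH$ at $z_1=z$, with all other variables equal to $1$. The rational function $g_j/g$ has nonpositive imaginary part in the upper half-plane, and is nonnegative for $z>0$. So its poles are simple with positive residues, and its polynomial part is a nonnegative constant. This constant vanishes if $\deg g=n$. Therefore

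$$\frac{g_j(z)}{g(z)}=\sum_i\frac{w_{ij}}{1-a_i+a_iz},\qquad w_{ij}\ge0,$$

where indices with equal $a_i$ receive equal weights.

Taking $z=1$ gives $\sum_iw_{ij}=c_j$ for $j\ge2$. Euler's identity gives

$$\sum_{j\ne1}\frac{g_j}g=n-\frac{zg'}g=\sum_i\frac{1-a_i}{1-a_i+a_iz},$$

so $\sum_{j\ne1}w_{ij}=1-a_i$. Finally, $c_j'=g_j'(0)/P$ is as claimed. Thus $c_j'\le c_j$, and by (2) these marginals drop by at most $1-c$ in total. Hence $q\in\mathcal P_{n-1}(\delta)$. ∎

Let $\psi(s)=-\log(1-s)-s=\sum_{k\ge2}s^k/k$. Since $\psi(a_i)\le a_io_i/2$ and $c/S=1-\theta$,

$$\log(P/c)\ \ge\ -c-\log(1-\theta)-Z/2. \tag{3}$$

## 3 Small deficiency

In this section we eliminate variables at a cost of at most $e$ each, keeping the total deficiency at most $5/9$.

### 3.1 The reduction

**Reduce**$(p,\delta,\eta)$

**Input:** $p,\delta,\eta$ as in Lemma 2.4, with $c=1-\delta+\eta\le1/2$.

1. Concentrate: replace $p$ by $\tilde p$.
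2. Expand along $z_1$.
3. **Output** $q\in\mathcal P_{n-1}(\delta)$.

The quantities $a_i,P,c_j'$ always refer to step 2. By Lemmas 2.4 and 2.5,

$$R(p)\ \ge\ \frac{P\prod_{j\ge2}c_j'}{c(1-\eta)}\,R(q). \tag{4}$$

In this section $\delta=5/9$, $\eta=0$ and $c=4/9$.

### 3.2 Theorems

**Theorem 3.1:** *(Spread of the deficiency) $Q:=\sum_{j\ge2}(1-c_j')^2\le\kappa\theta$, where $\kappa=25/24$.*

**Theorem 3.2:** *(Cost of a step) $P\prod_{j\ge2}c_j'\ge c/e$.*

Since $R=1$ when $n=1$, induction with (4) gives part 1 of Theorem 1.3:

**Corollary 3.3:** *$R(p)\ge e^{1-n}$ for every $p\in\mathcal P_n(5/9)$.*

### 3.3 Proofs

**Proof:** Of Theorem 3.1

Write $1-c_j'=w_{1j}(\epsilon_1-\epsilon_2)+r_j$, where $r_j=\sum_iw_{ij}\min(\epsilon_i,\epsilon_2)\le\epsilon_2$. Square, bound $r_j^2$ by Cauchy–Schwarz, and sum over $j$. This gives

$$Q\le\big((1-x)\epsilon_1+x\epsilon_2\big)^2-x\epsilon_2^2+\sum_{i\ge2}(1-a_i)\epsilon_i^2 .$$

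Put $u=o_1$, $v=o_2$, $m=\delta-xu>0$ and $Z'=Z-xu$. Then $Z'\ge yv=(1-y)v^2\ge xv^2$. From $S=c+xu+Z'$ we get

$$1-S+u\le\delta+x-yv,\qquad 0\le1-S+o_i\le1-S+v\le m+y\quad(i\ge2).$$

Therefore

$$S^2Q\le x^2(\delta+x+mv)^2+(m+y)^2(Z'-xv^2).$$

On the other hand,

$$\kappa S^2\theta=\kappa(c+xu)xu+\kappa Z'(c+2xu+Z').$$

Since $2\delta\ge1$, we have

$$(\delta+s-s^2)^2\le\delta^2+2\delta s\qquad(0\le s\le1). \tag{5}$$

Hence $\kappa(c+2xu+yv)-(m+y)^2\ge\kappa(c+3y^2)-\delta^2-2\delta y$, which is positive because its discriminant is negative. So when we subtract the two displays we may replace $Z'$ by its lower bound $yv$. We obtain

$$S^2(\kappa\theta-Q)\ \ge\ Ux^2-2Kx^2v+Vv^2,$$

where

$$U=\kappa\frac{c+xu}{1-x}-(\delta+x)^2,\qquad K=(\delta+x)m,$$

$$V=\kappa\big((1-y)(c+2xu)+y^2\big)-(1-x-y)(m+y)^2-x^2m^2 .$$

We claim that $U\ge0.21x$, $K\le0.392$ and $V\ge0.75x$. Then $UV\ge K^2x^2$, and the theorem follows.

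For $U$, use $(c+xu)/(1-x)\ge c(1+x+x^2+x^3)+x^2+2x^3$. This gives

$$U\ge0.154-0.649x+0.5x^2+2.5x^3.$$

This cubic is convex for $x\ge0$, and its tangent at $x=0.28$ is $0.00504+0.219x$.

For $K$, use $m\le\delta-x^2-x^3$ to get $K\le\delta^2+\delta x-\delta x^2-(1+\delta)x^3$. This cubic is concave for $x\ge0$, and its tangent at $x=1/4$ is $\frac{127}{324}-\frac x{72}<0.392$.

For $V$, recall that $y\le\min(x,c-x)$. In this range

$$\partial V/\partial y=\kappa(2y-c-2xu)+(m+y)\big(m+y-2(1-x-y)\big)\le0,$$

because $2y\le c$, $m+y\le7/9$ and $1-x-y\ge5/9$. So it suffices to take $y$ as large as possible.

If $x\le2/9$, take $y=x$. By (5),

$$V\ge\kappa(c-cx+3x^2)-(1-2x)(\delta^2+2\delta x)-\delta^2x^2\ge0.154-0.96x+5x^2 .$$

If $x\ge2/9$, take $y=c-x$. Then $1-x-y=\delta$ and $m+y=1-u\le5/7$. Also $(1-y)c+y^2\ge32/81$ and $(1-y)xu\ge x^2$. Hence $V\ge0.128+1.77x^2$.

In both cases, subtracting $0.75x$ leaves a quadratic with negative discriminant. ∎

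**Proof:** Of Theorem 3.2

The numbers $1-c_j'$ add up to at most $\delta$, so $Q\le\delta^2$. Their $k$-th powers add up to at most $Q^{k/2}$ for $k\ge2$. Hence $\sum_j\log c_j'\ge-\delta-\psi(\sqrt Q)$. By (3) and Theorem 3.1 it suffices to show that

$$G(\theta):=-\log(1-\theta)-\frac{2\theta}{9(1-\theta)}\ \ge\ \psi\Big(\sqrt{\min(\kappa\theta,\delta^2)}\Big).$$

Here $0<\theta\le4/9$, and $G$ increases on this interval. At $\theta=8/27$ we have $\kappa\theta=\delta^2$ and $G(\theta)>0.257>\psi(\delta)$. This settles $\theta\ge8/27$.

For $\theta\le8/27$, the power series give

$$\Big(\frac{G(\theta)}\theta\Big)'\le\frac5{18}+\frac{2\theta}9+\frac{\theta^2}{12}<0.36,\qquad\Big(\frac{\psi(\sqrt{\kappa\theta})}\theta\Big)'\ge\frac1{6\sqrt\theta}+\frac14>0.5 .$$

So $(G(\theta)-\psi(\sqrt{\kappa\theta}))/\theta$ decreases on $(0,8/27]$. It is positive at the right endpoint, and therefore throughout. ∎

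## 4 Large deficiency

Here we first treat $\delta=2/3$, at a cost of $3$ per variable, and then pass to larger $\delta$ by scaling.

### 4.1 The reduction

The bound is now attained, so there is nothing to spare. A single step can cost slightly more than $3$, when it leaves a little deficiency outside the main column. We record this with a potential function. Let

$$h(s)=\frac{1-12s^2}{1-s}\quad\Big(0\le s\le\frac1{24}\Big),\qquad h(s)=h\Big(\frac1{24}\Big)=\frac{47}{46}\quad\Big(s\ge\frac1{24}\Big).$$

Then $h$ is nondecreasing, and $k(s):=(1-s)h(s)$ is nonincreasing. For $p\in\mathcal P_n(2/3)$ put

$$\eta(p)=\min\Big(\min_jc_j-\frac13,\ \frac1{24}\Big).$$

We apply **Reduce**$(p,2/3,\eta)$ with $\eta=\eta(p)$. Thus $c=\frac13+\eta\le\frac38$.

### 4.2 Theorems

**Theorem 4.1:** *(Cost of a step) If $n=2$, then $3Pc_2'\ge c\,k(\eta)$. If $n\ge3$, then*

$$3P\prod_{j\ge2}c_j'\cdot h(\eta(q))\ \ge\ c\,k(\eta). \tag{6}$$

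**Theorem 4.2:** *(Changing the deficiency) Let $2/3<\delta<1$. If $[p]\ge M$ for all $p\in\mathcal P_n(2/3)$, then $[p]\ge(3(1-\delta))^nM$ for all $p\in\mathcal P_n(\delta)$.*

By (4), Theorem 4.1 and induction, $R(p)\ge3^{1-n}h(\eta(p))$ on $\mathcal P_n(2/3)$ for $n\ge2$. Since $h\ge1$ and $\prod_jc_j\ge1/3$, we get parts 2 and 3 of Theorem 1.3:

**Corollary 4.3:** *$R(p)\ge3^{1-n}$ on $\mathcal P_n(2/3)$, and $[p]\ge(1-\delta)^n$ on $\mathcal P_n(\delta)$ for $2/3\le\delta<1$.*

### 4.3 Proofs

**Proof:** Of Theorem 4.1

Put $t=c-x$, so that $x-\eta=\frac13-t>0$. Let $c'_{\min}=\min_jc_j'$. Since $w_{1j}\le1-x$ and $c_j\ge1-\eta$ for $j\ge2$, Lemma 2.5 gives

$$Pc'_{\min}\ge(1-x)P(1-\epsilon_1)+(x-\eta)P(1-\epsilon_2). \tag{7}$$

If $n=2$, the right side equals

$$(1-x)t+(x-\eta)x=\tfrac13\big(c+6t(t-\eta)\big). \tag{8}$$

This is at least $\frac13(c-\frac32\eta^2)\ge\frac13c(1-12\eta^2)$, as required. From now on $n\ge3$.

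**Case 1: $t\ge1/6$.** Here $x\le5/24$, $o_1\le5/19$ and $S-o_1\ge1/6$. Consequently

$$S\le\frac c{1-x}<\frac12,\qquad1-S+o_i\le\frac56,\qquad\epsilon_i\le\frac{30}{49}\cdot\frac56=\frac{25}{49}.$$

Thus $c_j'\ge\frac{23}{24}\cdot\frac{24}{49}>\frac38$, and $h(\eta(q))\ge h(\eta)$. It remains to show that $(P/c)\prod_{j\ge2}(c_j'/c_j)\ge1/3$.

For $0\le\epsilon\le25/49$ we have $\psi(\epsilon)\le0.79\epsilon^2$ and $-\log(1-\epsilon)\le0.72$. Apply Jensen's inequality with weights $w_{ij}/c_j$, and use $1/c_2=1+\eta/c_2$ and (2):

$$-\sum_{j\ge2}\log\frac{c_j'}{c_j}\le1-c+0.79\sum_i(1-a_i)\epsilon_i^2+0.72\eta .$$

The sum on the right is at most $\frac{25}{36}Z/S^2=\frac{25}{36}\theta(1-\theta)/c$.

Since $Z=c\theta+S\theta^2$ and $S<1/2$, (3) gives $\log(P/c)\ge-c+(1-\frac c2)\theta+\frac14\theta^2$. Put $B=0.55/c-1+c/2$. Altogether,

$$-\log\Big(\frac Pc\prod_{j\ge2}\frac{c_j'}{c_j}\Big)\le1+B\theta-1.7\theta^2+0.72\eta\le1+\frac{B^2}{6.8}+0.72\eta .$$

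The right side is convex in $\eta$, since $B$ is positive and convex. At $\eta=0$ it is below $1.0981$, and at $\eta=1/24$ it is below $1.093$. Both are less than $\log3=1.0986\ldots$.

**Case 2: $t\le1/6$.** We need two estimates.

**Lemma 4.4:** *If $t\le1/6$, then $P\ge c/(1+2t)$ and $3Pc'_{\min}\ge c+6t(t-\eta)-7t^3$.*

**Proof:** Let $Z'=\sum_{i\ge2}a_io_i$, so that $S=o_1+t+Z'\le1$. Then

$$P\ge(1-x)Se^{-t-Z'/2}\ge(1-x)(o_1+t)e^{-t}=(c-ct+t^2)e^{-t}.$$

The first claim follows from $c\le3/8$ and $(1-t+\frac83t^2)(1+2t)\ge e^t$.

For the second claim put $\zeta=t-y$. By the union bound,

$$P(1-\epsilon_1)\ge t-t^2+y^2,\qquad P(1-\epsilon_2)\ge x(1-\zeta)+(1-x)(\zeta-\zeta^2).$$

So the right side of (7) is at least the quantity (8) plus $b\zeta+d\zeta^2$, where

$$b=\big(\tfrac16-t\big)\big(\tfrac23-2t-4\eta\big)-6t^2\ge-6t^2,\qquad d=\big(\tfrac23+t-\eta\big)\big(\tfrac23+t\big)\ge3.9\,t .$$

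Hence $b\zeta+d\zeta^2\ge-9t^4/d\ge-\frac73t^3$. ∎

Let $\nu=\min(c'_{\min},\frac23)$. The deficiencies of $q$ add up to at most $2/3$, so $\prod_jc_j'\ge\nu(\frac43-\nu)$. When $\nu<2/3$, this is seen by separating the smallest factor. When $\nu=2/3$, use $1-s\ge(2/3)^{3s}$ on $[0,\frac13]$. The left side of (6) is therefore at least $3P\nu\,k(\nu-\frac13)$.

We claim that it is enough to find numbers $\rho$ and $\pi>0$ such that

$$3Pc'_{\min}\ge c(1+\rho),\qquad P\ge c\pi,\qquad(1+\rho)k(s)\ge1-12\eta^2, \tag{9}$$

where $s$ is defined by $1+3s=(1+\rho)/\pi$ and lies in $[0,\frac13]$.

Indeed, if $\nu\ge\frac13+s$, use the second inequality and the fact that $\nu k(\nu-\frac13)$ is nondecreasing on $[\frac13,\frac23]$. Otherwise $\nu=c'_{\min}$, and we use the first inequality and the fact that $k$ is nonincreasing. Either way $3P\nu k(\nu-\frac13)\ge c(1+\rho)k(s)$.

*Suppose that $t\le1/10$.* Put $N=\frac{21}4t^2-6t\eta$ and $\pi=1/(1+2t)$. Take $\rho=3N$ if $N<0$, and $\rho=\frac83N$ otherwise. Lemma 4.4 gives the first two inequalities of (9). We have $3s=2t+\rho(1+2t)$ and $-\frac34t\le\rho\le0.14$, so $0\le s\le\frac13$. There are three possibilities.

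* If $N<0$, then $t<1/21$ and $3s\le2t<1/8$. Hence $(1+\rho)k(s)\ge1+3N-\frac{16}3t^2$. This suffices, since $3N+12\eta^2\ge9t^2$.

* If $N\ge0$ and $s\le1/24$, then $2t\le3s\le1/8$, and
$$(1+\rho)(3s)^2=4t^2+\rho\big(4t^2+(1+3s)(3s+2t)\big)\le4t^2+0.3\rho .$$
Hence $(1+\rho)k(s)\ge1+1.6N-\frac{16}3t^2$. This suffices, since $1.6N+12\eta^2\ge6.48t^2$.

* If $N\ge0$ and $s>1/24$, then
$$3(1+\rho)(1-s)=3-2t+(2-4t)\rho-(1+2t)\rho^2\ge3-2t+1.4\rho .$$
Now $1.4\rho+35\eta^2\ge16t^2\ge2t-\frac1{16}$. So $(1+\rho)k(s)\ge\frac{47}{46}\big(\frac{47}{48}-\frac{35}3\eta^2\big)\ge1-12\eta^2$.

*Suppose that $1/10\le t\le1/6$.* Take

$$\rho=3.27t-0.196-16t\eta,\qquad\pi=0.96-1.28t .$$

The function $16t^2-\frac{56}3t^3$ is convex here, and its tangent at $t=2/15$ lies above $3.27t-0.196$. Thus $0<\rho\le\frac83(6t(t-\eta)-7t^3)$. Also, $\pi$ is the tangent to $1/(1+2t)$ at $t=1/8$. So Lemma 4.4 again gives the first two inequalities of (9).

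The ratio $(1+\rho)/\pi$ is monotone in each of $t$ and $\eta$. The function

$$F=(1+\rho)(1-s)=\tfrac43(1+\rho)-\frac{(1+\rho)^2}{3\pi}$$

is concave in each of them. Let $L=\frac{46}{47}\big(\frac{193}{192}-\frac\eta2\big)$, which is affine and at least $\frac{46}{47}(1-12\eta^2)$. At the corners of the rectangle, to four decimals:

| $(t,\eta)$ | $(1+\rho)/\pi$ | $F$ | $L$ |
|---|---|---|---|
| $(1/10,\,0)$ | 1.3594 | 0.9955 | 0.9838 |
| $(1/10,\,1/24)$ | 1.2792 | 0.9653 | 0.9634 |
| $(1/6,\,0)$ | 1.8067 | 0.9863 | 0.9838 |
| $(1/6,\,1/24)$ | 1.6579 | 0.9664 | 0.9634 |

Hence $\frac1{24}<s<\frac13$ and $F\ge L$ on the whole rectangle. This gives $(1+\rho)k(s)=\frac{47}{46}F\ge1-12\eta^2$. ∎

**Proof:** Of Theorem 4.2

This is a relative form of the capacity bound of [6]. We may assume that the total deficiency of $p$ is exactly $\delta$.

The homogenization $H$ is the generating function of a random integer vector $X=(X_0,\dots,X_n)$ with sum $n$. Its mean is $\alpha+b$, where $\alpha=(0,1,\dots,1)$ and $b=(\delta,c_1-1,\dots,c_n-1)$. Moreover $[p]=\Pr(X=\alpha)$.

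Replacing each $z_j$ by $(1-\tau)z_j+\frac\tau n\sum_l(\alpha_l+b_l)z_l$ preserves stability and the mean, and makes all coefficients positive. Letting $\tau\to0$, we may assume that they are positive.

For $0<s\le1$, reweight the law of $X$ by $e^{\langle\xi(s),X\rangle}$, choosing $\xi(s)$ with $\xi_0(s)=0$ so that the mean becomes $\alpha+sb$. This point is in the relative interior of the convex hull of the support. So $\xi(s)$ exists and is smooth, and $\xi(1)=0$. The reweighted law comes from a member of $\mathcal P_n(s\delta)$.

Let $C$ be its covariance matrix, and let $f(s)=\log\Pr_s(X=\alpha)$. Differentiation gives

$$C\xi'=b,\qquad f'=-s\langle b,\xi'\rangle .$$

The rows of $C$ sum to zero, and $C_{ij}\le0$ for $i\ne j$ by Proposition 2.1.

Sort the coordinates of $\xi'$ in decreasing order. For $1\le l\le n$, let $T_l$ be the set of the first $l$ indices, let $\gamma_l$ be the gap following them, and let $\beta_l=\sum_{i\in T_l}b_i\le\delta$. Then

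$$\beta_l=\sum_{i\in T_l,\,j\notin T_l}(-C_{ij})(\xi_i'-\xi_j')\ \ge\ \gamma_l\,\mathrm{Var}_s\Big(\sum_{i\in T_l}X_i\Big).$$

In particular $\beta_l\ge0$. The sum $\sum_{i\in T_l}X_i$ is integer valued, and its mean has fractional part $s\beta_l$. So its variance is at least $s\beta_l(1-s\beta_l)$. Consequently

$$-f'(s)=\sum_{l=1}^ns\beta_l\gamma_l\le\frac{n\delta}{1-s\delta}.$$

Integrating from $s=2/(3\delta)$ to $s=1$ proves the theorem. ∎

## 5 The minimum permanent

In this section we prove Theorem 1.1 and Corollary 1.2. Let $A=(A_{ij})$ be nonnegative with row sums $r_i\le1$, and put

$$p(z)=\prod_i\Big(1-r_i+\sum_jA_{ij}z_j\Big).$$

This polynomial is stable, its marginals are the column sums, and $[p]=per(A)$. Since $\prod_jc_j\ge1-\delta$, Theorem 1.3 gives all the lower bounds. For Corollary 1.2, note that $\frac49e>1$, and that $\sum_j(c_j-1)^2\le1/n$ implies $\delta\le1/2$.

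The uniform matrix shows that $\mu_n(\delta)\le n!/n^n$. The other upper bounds come from two examples.

**Example 5.1:** Put $1-\delta$ on the diagonal, $\delta$ just above it, and $0$ elsewhere. The total sum is $n-\delta$ and the permanent is $(1-\delta)^n$.

Now replace the top left $2\times2$ block by

$$\begin{pmatrix}1-\delta-t&\delta+t\\ t&1-\delta-t\end{pmatrix}.$$

No row or column sum changes, and the matrix remains block triangular. The new block has permanent $(1-\delta)^2-(2-3\delta)t+2t^2$. So if $\delta<2/3$, a small $t>0$ decreases the permanent. ∎

**Example 5.2:** Let $n\ge2$, $\delta\le2/3$ and $\lambda=\frac14(1+\sqrt{1-2\delta^2})$. Take the tridiagonal matrix with $\lambda+\delta/2$ above the diagonal and $\lambda-\delta/2$ below it. Its diagonal entries are $1-2\lambda$, except that the first and last are $1-\lambda-\delta/2$, which is at most $\lambda$. All entries are nonnegative. The first column and the last row sum to $1-\delta$, and all other rows and columns sum to $1$.

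For $2\le i<n$ the leading principal permanents satisfy

$$D_i=(1-2\lambda)D_{i-1}+(\lambda^2-\delta^2/4)D_{i-2}.$$

The sequence $\lambda^i$ satisfies the same recurrence, while $D_0=1$ and $D_1\le\lambda$. Hence $D_i\le\lambda^i$ for $i<n$, and $D_n\le\lambda D_{n-1}+\lambda^2D_{n-2}\le2\lambda^n$. ∎

This completes the proof of Theorem 1.1.

Adding $\delta$ to the last diagonal entry turns the bidiagonal and tridiagonal examples into matrices with unit row sums and $\frac12\sum_j|c_j-1|=\delta$. Their permanents are $(1-\delta)^{n-1}$ and at most $4\lambda^n$. So the same exponential rates occur in the setting of Corollary 1.2.

### 5.1 Perfect matchings

The matching test of [9] normalizes the columns and rows of a $0,1$ matrix $A$ in turn. It accepts as soon as the current matrix $XAY$ satisfies $\sum_j(c_j-1)^2<1/n$. Corollary 1.2 shows that at this moment

$$per(A)\ \le\ \frac1{\det X\det Y}\ <\ e^n\,per(A).$$

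So an accepting run has already counted the perfect matchings to within $e^n$. The bound (1) gives only about $(2e)^n$ here. Much better approximation ratios are now available by other methods [8]. Our point is that this algorithm needs no more accuracy for counting than for deciding.

## 6 Conclusions

For $5/9<\delta<2/3$ we have shown that the exponential rate of $\mu_n(\delta)$ lies between $1/3$ and $\min(1/e,\lambda)$, but we have not determined it. We conjecture that the upper bound is the truth, so that the van der Waerden rate persists exactly up to $\delta=2\sqrt{e-2}/e$.

For $\delta\le5/9$ our bounds differ by a factor of order $\sqrt n$. It would be interesting to know whether $\mu_n(\delta)$ is within a constant factor of $n!/n^n$ throughout this range.
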